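# THE SMALLEST SPIKE OF A UNIMODAL LEAST SQUARES FIT

Claude

*Autonomous unpublished manuscript*

A unimodal least squares fit with a prescribed mode overshoots near that mode. We ask how small this spike can be made by moving the mode. Suppose that the errors are iid with finite variance, the regression function has a peak of order $s$, and the design density is positive and continuous at the peak. In a window of order $n^{-1/(2s+1)}$ around the true mode, the sum of squares of the spike diverges at every fixed position. We prove that its minimum over the window nevertheless converges in distribution, without normalization, to a positive and finite limit. The explanation is a sharp form of the nonincrease theorem for Brownian motion: in white noise, modes with a spike in $L^2(\log L)^\beta$ exist if and only if $\beta<2$. For a class of concave boundaries we also obtain an integral test for approximate points of increase, which gives the exact modulus $\sqrt{\pi h/2}/\log(1/h)$.

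*AMS subject classifications.* Primary 62G08, 60J65; secondary 60G17, 60G50.

*Key words and phrases.* Unimodal regression, least squares, spiking, concave majorant, points of increase, integral test.

## 1. Introduction

Suppose that we observe

$$Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $f_0$ is unimodal with mode $m_0$. The least squares fit $\widehat f_n(\cdot\,;m)$ with a prescribed mode $m$ consists of a nondecreasing regression on $\{X_i\le m\}$ and a nonincreasing regression on $\{X_i>m\}$. Its *spike* is the part lying above the true maximum, and the sum of squares of the spike is

$$Q_n(m)=\sum_{i=1}^n\Big[\big\{\widehat f_n(X_i;m)-f_0(m_0)\big\}^+\Big]^2.\tag{1.2}$$

Shoung and Zhang (2001) isolated (1.2) as the term that prevents the least squares criterion from depending continuously on the cumulative data. Their rate for the estimated mode rests on a bound for $\sup_mQ_n(m)$ by a power of $\log n$. We study the opposite extreme. Must the spike diverge at all candidate modes near $m_0$, or do some escape?

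Throughout, the $X_i$ are iid from a continuous distribution $G_X$ which has a density near $m_0$, positive and continuous at $m_0$. The errors are iid and independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$. For some $s>0$ and $B>0$,

$$f_0(m_0)-f_0(x)=(B+o(1))|x-m_0|^s\qquad\text{as }x\to m_0.\tag{1.3}$$

Signal and noise balance at distance $h_n=\{\sigma^2/(nB^2G_X'(m_0))\}^{1/(2s+1)}$ from $m_0$.

For a continuous function $w$ on an interval, let $\widehat w(\cdot\,;t)$ be the slope of the greatest convex minorant of $w$ to the left of $t$, and of its least concave majorant to the right of $t$. This is the fit with mode $t$ when $w$ is the cumulative data. Put

$$Q(t;w)=\int\{\widehat w^+(x;t)\}^2dx.$$

Let $W$ be a two-sided standard Brownian motion and $Z(t)=W(t)-\int_0^t|x|^sdx$.

**THEOREM 1.1.** *Under the above conditions, $Q_n(m_0+h_nt)\to\infty$ in probability for each fixed $t$. However, for every compact interval $I$ of positive length,*

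$$\sigma^{-2}\min_{t\in I}Q_n(m_0+h_nt)\ \xrightarrow{\ d\ }\ \min_{t\in I}Q(t;Z),\tag{1.4}$$

*and the limit is almost surely positive and finite.*

The minimum is therefore attained at exceptional modes. The next theorem says how rare they are and how small their spikes can be.

**THEOREM 1.2.** *Compute $\widehat W(\cdot\,;t)$ on $[-1,2]$, and for $\beta\ge0$ let*

$$\mathscr M_\beta=\Big\{t\in[0,1]:\int\{\widehat W^+(x;t)\}^2\log^\beta\{e+\widehat W^+(x;t)\}\,dx<\infty\Big\}.$$

(i) *If $\beta<2$, then almost surely $\mathscr M_\beta$ is dense in $[0,1]$ and has Hausdorff dimension zero. If $\beta\ge2$, then $\mathscr M_\beta$ is almost surely empty.*

(ii) *There are positive constants $c$ and $C$ such that*

$$c\sqrt x\le P\Big\{\min_{0\le t\le1}Q(t;W)\le x\Big\}\le C\sqrt x,\qquad 0<x\le1.\tag{1.5}$$

The spike vanishes exactly when $t$ is a *point of decrease*, meaning that $w(v)\ge w(t)\ge w(u)$ for $v\le t\le u$. Dvoretzky, Erdős and Kakutani (1961) proved that Brownian motion has no such point, even locally. We show in Section 2 that the minimum in (1.5) is the squared Cameron–Martin distance from $W$ to the paths with a point of decrease in $[0,1]$. No fixed drift in $L^2$ can create such a point, by absolute continuity. Theorem 1.2 says that a drift in $L^2$ chosen after seeing the path almost surely can.

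We can also locate the pointwise boundary at which nonincrease fails.

**THEOREM 1.3.** *Let $\phi$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. Suppose that $\int_0^1\phi^2(h)h^{-2}dh<\infty$ and $\phi^2(h)=o(h/\log(1/h))$ as $h\downarrow0$. Put $A(h)=(2\pi)^{-1/2}\int_h^1\phi(l)l^{-3/2}dl$. If*

$$\int_0^1e^{-2A(h)}\,\frac{dh}h<\infty,\tag{1.6}$$

*then almost surely there is a dense set of times $t$ such that*

$$W(u)-W(v)\le\phi(u-v)\quad\text{for all }v\le t\le u\text{ sufficiently close to }t.\tag{1.7}$$

*If the integral diverges, then almost surely there is no such $t$, even if* (1.7) *is required only when $u=t$ or $v=t$.*

For $\phi(h)=c\sqrt h/\log(1/h)$ near zero, (1.6) holds exactly when $c>\sqrt{\pi/2}$. Hence

$$\inf_t\ \limsup_{h\downarrow0}\frac{\max\{W(t+h)-W(t),\,W(t)-W(t-h)\}}{\sqrt h/\log(1/h)}=\sqrt{\frac\pi2}\qquad\text{a.s.}\tag{1.8}$$

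Replacing $W$ by $-W$ gives the statements for points of increase.

Earlier work falls into three groups, concerning spikes, exact points of increase and slow points.

At a fixed endpoint of a monotone fit, the spike can be removed by a penalty [Woodroofe and Sun (1993), Pal (2008)]. For normal errors, the estimates behind the risk bounds of Bellec (2018), Chatterjee and Lafferty (2019) and Flammarion, Mao and Rigollet (2019) improve the bound of Shoung and Zhang on the largest spike to $O_P(\log n)$. Baraud (2026) shows that a spike can make the fit inconsistent under heteroscedasticity. These results concern a fixed mode or the largest spike.

Burdzy (1990) gave a short proof of nonincrease by successive trials. Peres (1996) used the Harris inequality to show that a symmetric walk of $n$ steps has a point of increase with probability of order $1/\log n$. Our nonexistence proofs build on both ideas. Dalang and Mountford (2002) found points of increase on exceptional lines of the Brownian sheet, where the perturbation of the path has infinite energy.

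The theory of slow points treats boundaries $c\sqrt h$ [Davis (1983), Perkins (1983)], including critical values of $c$ [Davis and Perkins (1985), Bass and Burdzy (1996)]. In our problem the critical value is $c=0$, and Theorems 1.2 and 1.3 describe what happens between the zero boundary and all square root boundaries. To our knowledge, neither the existence of a mode with a square integrable spike nor the modulus (1.8) has been established before.

Section 2 expresses the spike as a distance and outlines the arguments. Section 3 contains the proofs.

## 2. The spike as a distance and an outline of proofs

A *cost* is a finite convex function $\Theta\ge0$ on $\mathbb R$ which vanishes on $(-\infty,0]$. For $w$ continuous on $[a,b]$, write

$$L_\Theta(a,t)=\int_a^t\Theta(\widehat w(x;t))dx,\qquad R_\Theta(t,b)=\int_t^b\Theta(\widehat w(x;t))dx,$$

and $Q_\Theta(t;w)=L_\Theta(a,t)+R_\Theta(t,b)$. The transformation $w\mapsto w(t)-w(t-\cdot)$ turns $L$ into $R$, so each statement about $R$ has a counterpart for $L$.

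Call an integrable $g\ge0$ a *cover* of $w$ at $t$ if

$$w(u)-w(v)\le\int_v^ug,\qquad a\le v\le t\le u\le b.$$

This says that $t$ is a point of decrease of $w-\int g$. It is enough to check the cases $u=t$ and $v=t$. We have

$$Q_\Theta(t;w)=\min\Big\{\int_a^b\Theta(g):\ g\text{ is a cover of }w\text{ at }t\Big\},\tag{2.1}$$

and likewise on each side of $t$ separately.

To prove (2.1), note first that $\widehat w^+$ is a cover. Let $g^*$ be the nonincreasing rearrangement on $[t,b]$ of any other cover. The function $w(t)+\int_t^ug^*$ is a nondecreasing concave majorant of $w$, so $\int_t^u\widehat w^+\le\int_t^ug^*$ for all $u$. For nonincreasing $f$ we have $\int_t^b(f-c)^+=\max_u\int_t^u(f-c)$. This gives the claim for the costs $(v-c)^+$, $c\ge0$, and every cost is a mixture of these.

We shall use three properties.

**(P1)** $R_\Theta(t,b)$ is nondecreasing in $b$, and $R_\Theta(t,b)\le R_\Theta(t,u)+R_\Theta(u,b)$ for $t\le u\le b$. These follow by restricting and concatenating covers.

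**(P2)** Suppose that $\Theta$ is $\kappa$-Lipschitz, $g\ge0$, and $w(u)-w(t)\le\epsilon+\int_t^ug$ on $[t,b]$. Then $R_\Theta(t,b)\le\kappa\epsilon+\int_t^b\Theta(g)$. Indeed, the positive slope of the concave majorant of $w-\int g$ has integral at most $\epsilon$, and adding it to $g$ gives a cover.

**(P3)** $L_\Theta$, $R_\Theta$ and $Q_\Theta$ are lower semicontinuous in $(t,w)$, for uniform convergence of $w$. This is Fatou's lemma, since the majorants converge uniformly and their slopes almost everywhere.

Let $S_k$ be a two-sided random walk with steps distributed as $\varepsilon_1/\sigma$. Let $W_N$ interpolate $W_N(k/N)=S_k/\sqrt N$ linearly, and call the times $k/N$ *grid points*.

A concave majorant is described by the lengths $l$ and increments $y$ of its linear *faces*, which are arranged in order of decreasing slope. If $\zeta$ is an independent exponential time with mean $h$, the faces for $W$ on $[0,\zeta]$ form a Poisson process with intensity

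$$e^{-l/h}\,l^{-1}dl\ P\{W(l)\in dy\}\tag{2.2}$$

[Pitman and Uribe Bravo (2012), Corollary 2; see also Groeneboom (1983)]. If $\zeta_k$ is independent of the walk and $P\{\zeta_k\ge j\}=e^{-j/k}$ for $j=0,1,\dots$, the faces for the walk on $[0,\zeta_k]$ form a Poisson process with intensity

$$e^{-\ell/k}\,\ell^{-1}P\{S_\ell\in dy\},\qquad\ell=1,2,\dots\tag{2.3}$$

[Abramson and Pitman (2011), Theorem 7]. When the steps have atoms, their Theorem 1 and Lemma 6 give the same description, provided that a linear piece may consist of several faces.

There are numbers $\sigma_\ell\in[1/2,1]$ such that

$$\sum_{\ell\ge1}\frac{\Delta_\ell}\ell<\infty,\qquad\Delta_\ell=\sup_z\big|P\{S_\ell\le z\sqrt\ell\}-\Phi(z/\sigma_\ell)\big|\tag{2.4}$$

[Friedman, Katz and Koopmans (1966)]. Indeed, truncation at $\sqrt\ell$ and the Berry–Esseen theorem give $\Delta_\ell\le CE\min(|S_1|^3/\sqrt\ell,\,|S_1|\sqrt\ell)$ for large $\ell$.

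Here is the heuristic behind the proofs. By (2.3), each of $N$ sites is a point of decrease with probability about $1/N$. Survival through the successive scales $e^{-u}$ resembles that of a critical branching process. Now tolerate faces with $0<y/\sqrt l\le\alpha(u)$ at scale $l=e^{-u}$. This multiplies the expected number of survivors by $\exp(c\int\alpha)$. Such faces occur at rate of order $\alpha$, and each contributes about $\alpha^2$ to the spike, so the price is only $\int\alpha^3$. A large multiple of $1/u$ is enough for survival, and $\int^\infty u^{\beta-3}du$ is finite exactly when $\beta<2$.

The limit (1.4) needs a further argument, because (P3) gives only one inequality. Near an exceptional Brownian mode, a local change of the walk creates a good discrete mode, and this can be done at many scales. If there was no good discrete mode beforehand, the place and scale of the change can be recovered from the result. Counting these changes shows that the absence of a good discrete mode is improbable. Local modification arguments of this general kind are familiar in percolation [cf. Aizenman and Grimmett (1991)].

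**REMARK 2.1.** We use the following zero-one law twice. Consider a property of a time $t$ which depends only on the germ of $W(t+\cdot)-W(t)$ at zero and is unaffected by adding a Lipschitz function to $W$. If such times exist with positive probability, they are almost surely dense. By stationarity, any given compact interval of positive length contains one with positive probability. This is a tail event of the Lévy–Ciesielski coefficients, so its probability is one. In both applications the event is a countable union of closed sets of paths, hence measurable.

**REMARK 2.2.** Theorem 1.1 requires no tail condition beyond a finite variance. It describes the least squares criterion, and makes no claim about the rate of the estimated mode.

## 3. Proofs of Theorems 1.1–1.3

The first two subsections prove Theorem 1.2. The third proves Theorem 1.3 and the fourth Theorem 1.1. The letters $c$ and $C$ denote positive constants which may change from line to line.

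### 3.1. Existence of small spikes

For $0<\eta\le1$, and $\beta=0$ or $1\le\beta\le2$, define

$$\Theta_{\eta,\beta}(v)=\eta^{-2}(v^+)^2\{1+\eta\log(1+v^+)\}^\beta.$$

Its derivative is nondecreasing, so it is a cost.

**LEMMA 3.1.** *Let $\beta=0$ or $1\le\beta<2$. There are $c_1>0$ and $C_1\ge1$, depending only on $\beta$ and the step distribution, such that for all $N\ge1$ and $0<\eta\le1$,*

$$P\big\{Q_{\Theta_{\eta,\beta}}(t;W_N)\le C_1\text{ for some grid point }t\in[0,1]\big\}\ge c_1\eta,$$

*the fit being computed on $[-1,2]$.*

**PROOF.** Choose $\gamma\in[1,2)$ with $\gamma\ge\beta$ and $3\gamma/2>\beta+1$. Put $\Theta=\Theta_{\eta,\gamma}$ and $\Psi=\Theta_{\eta,\beta}$, and let

$$u_\ell=\log(N/\ell),\qquad\alpha(u)=\eta(1+\eta u)^{-\gamma/2}.$$

A face of the walk with $\ell$ steps and increment $z\sqrt\ell$ contributes

$$\theta_\ell(z)=\eta^{-2}(z^+)^2\Lambda^\gamma,\qquad\psi_\ell(z)=\eta^{-2}(z^+)^2\Lambda^\beta$$

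to $R_\Theta$ and $R_\Psi$ respectively, where $\Lambda=1+\eta\log(1+z^+e^{u_\ell/2})$. Inside expectations these functions are evaluated at $z=S_\ell/\sqrt\ell$. Grouping terms by the integer part of $u_\ell$ shows that, for nonincreasing $f\ge0$,

$$\sum_{\ell\le N}f(u_\ell)/\ell\le2\sum_{i\ge0}f(i).\tag{3.1}$$

*Step 1. One face.* Let $\ell\le N$ and $u=u_\ell$. For $0<z\le1$ we have $\Lambda\le2(1+\eta u)$, so $\theta_\ell(z)\le4$ when $0<z\le\alpha(u)$. The function $e^{-\theta_\ell}$ is monotone with values in $[0,1]$. Thus (2.4) gives

$$\chi_\ell:=1-Ee^{-\theta_\ell}\le\tfrac12-c\,\alpha(u_\ell)+\Delta_\ell.\tag{3.2}$$

Next, for every $\ell$,

$$\psi_\ell e^{-\theta_\ell}\le\Lambda^{\beta-\gamma}e^{-\theta_\ell/2}\le1.$$

For $\ell\le N$ and $z\ge e^{-u/4}$ we have $\Lambda\ge(1+\eta u)/4$. Therefore

$$\psi_\ell e^{-\theta_\ell}\le I\{0<z\le e^{-u/4}\}+16(1+\eta u)^{\beta-\gamma}\exp\{-z^2/(32\alpha^2(u))\}.$$

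The right side has total variation at most 34 in $z$. Its expectation is thus at most $C\{e^{-u/4}+\eta(1+\eta u)^{\beta-3\gamma/2}+\Delta_\ell\}$. By (2.4), (3.1) and the choice of $\gamma$,

$$\sum_{\ell\ge1}e^{-\ell/N}\ell^{-1}E\big[\psi_\ell e^{-\theta_\ell}\big]\le C_0,\tag{3.3}$$

where $C_0$ does not depend on $N$ or $\eta$.

*Step 2. One side of the mode.* Write $R(k)=R_\Theta(0,k/N)$ and $q(k)=Ee^{-R(k)}$. By (2.3),

$$F(k):=Ee^{-R(\zeta_k)}=\exp\Big\{-\sum_{\ell\ge1}e^{-\ell/k}\chi_\ell/\ell\Big\}.$$

The sum differs from $\sum_{\ell\le k}\chi_\ell/\ell$ by at most 2. Since $\alpha$ is decreasing, (3.2) yields

$$F(k)\le CF(N)\sqrt{N/k}\,\exp\{-cu_k\alpha(u_k)\},\qquad1\le k\le N.\tag{3.4}$$

By (P1), $q(k)\le F(k)/P\{\zeta_k\le k\}\le2F(k)$. Also $q(0)=1\le CF(1)$.

Now change measure by the density $e^{-R(\zeta_N)}/F(N)$. The faces remain Poisson, with their intensity multiplied by $e^{-\theta_\ell}$. By (3.3), those with positive increment have total $\Psi$-cost at most $2C_0$ with probability at least $1/2$. Independently of them, there is a face with $\ell\ge2N$ and $y\le0$ with probability at least $c$, because $\inf_\ell P\{S_\ell\le0\}>0$. Such a face forces $\zeta_N\ge2N$. Hence, by (P1),

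$$E\big[e^{-R_\Theta(0,2)};\ R_\Psi(0,2)\le2C_0\big]\ge cF(N).\tag{3.5}$$

*Step 3. Second moment.* For $t=j/N$, $1\le j\le N$, let

$$U_j=e^{-L_\Theta(t-2,t)-R_\Theta(t,t+2)}\,I\{L_\Psi(t-2,t)\vee R_\Psi(t,t+2)\le2C_0\},$$

and put $U=\sum_jU_j$. By (3.5), $EU\ge cNF^2(N)$.

In $U_iU_j$, drop the indicators and shorten the two inner intervals to $\lfloor|i-j|/2\rfloor$ steps each. The four factors become independent, so

$$EU_iU_j\le q^2(N)\,q^2(\lfloor|i-j|/2\rfloor).$$

The function $u\alpha(u)$ is increasing. From (3.4), (3.1) and $\gamma<2$,

$$EU^2\le CN^2F^4(N)\sum_{i\ge0}\exp\{-c\eta i(1+\eta i)^{-\gamma/2}\}\le CN^2F^4(N)/\eta.$$

Thus $P\{U>0\}\ge(EU)^2/EU^2\ge c\eta$. By (P1), the lemma holds with $C_1=\max(4C_0,1)$. $\square$

### 3.2. Lower bounds for the spike

Let $\phi$ be continuous and nondecreasing with $\phi(0)=0$, and let $\epsilon,T>0$. Put

$$p(h)=P\{W(u)\le\phi(u)+\epsilon\text{ for }0\le u\le h\}.\tag{3.6}$$

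Let $\mathscr G\subset[0,\infty)$ be a closed random set, progressively measurable for the usual filtration of the increments of $W$ on $(-\infty,t]$. Starting from $\tau_0'=0$, define successive trials by

$$\tau_k=\inf\{t\ge\tau'_{k-1}:t\in\mathscr G\},$$

$$\tau_k'=(\tau_k+T)\wedge\inf\{u>\tau_k:W(u)-W(\tau_k)>\phi(u-\tau_k)+\epsilon\}.$$

Let $\nu$ be the number of $k$ with $\tau_k\le T$. Let $\mathscr G^*\subset[0,2T]$ consist of the times $t\in[\tau_k,\tau_k']$, $k\le\nu$, for which

$$W(t)\le W(\tau_k)\quad\text{and}\quad W(t)-W(v)\le\phi(t-v)+\epsilon\ \text{ for }\tau_k\le v\le t.$$

**LEMMA 3.2.** *Almost surely the intervals $[\tau_k,\tau_k']$, $k\le\nu$, cover $\mathscr G\cap[0,T]$. With $|\cdot|$ denoting Lebesgue measure,*

$$E\nu\int_0^Tp^2(h)\,dh\le2E|\mathscr G^*|.$$

**PROOF.** The durations of the trials are positive and iid, so $\nu<\infty$. If $t\in\mathscr G\cap[0,T]$ and $k$ is the last index with $\tau_k\le t$, then $t<\tau_k'$.

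On $\{\tau_k\le T\}$, fix $h\le T$. The time $\tau_k+h$ belongs to $\mathscr G^*$ if the trial lasts until then and the two displayed conditions hold. Given the past at $\tau_k$, these three events have probabilities $p(h)$, $1/2$ and $p(h)$. Each is a closed event which is decreasing in the increments. Decreasing events of independent variables are positively correlated [Harris (1960)]. Applying this on dyadic grids and passing to the limit, we find that the intersection has probability at least $p^2(h)/2$. Integrate over $h$ and sum over $k$. $\square$

Let $\xi$ be standard normal. For a cost $\Theta$, $x\ge1$ and $0<\epsilon\le1/e$, define

$$\rho(l)=E\big[e^{-l\Theta(\xi/(2\sqrt l))};\ \xi>0\big],\qquad\Gamma(\epsilon)=\exp\int_{\epsilon^2}^1\rho(l)\frac{dl}l,$$

and let $\widetilde\Theta(v)=\int_0^{v^+}\min(\Theta',x/\epsilon)$. This is an $(x/\epsilon)$-Lipschitz cost below $\Theta$.

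**LEMMA 3.3.** *There is an absolute constant $C$ such that, for the path $W$ on $[-1,2]$,*

$$P^*:=P\{R_{\widetilde\Theta}(0,1)\le2x\}\le Ce^{2x}\epsilon\,\Gamma(\epsilon),\tag{3.7}$$

$$P\Big\{\min_{0\le t\le1}Q_\Theta(t;W)\le x\Big\}\le\frac{Ce^{4x}\,\Gamma^2(\epsilon)}{\log(1/\epsilon)}.\tag{3.8}$$

**PROOF.** Write $L$ and $R$ for $L_{\widetilde\Theta}$ and $R_{\widetilde\Theta}$. For $v>0$ we have $\widetilde\Theta(v)\ge\min\{\Theta(v/2),v/(2\epsilon)\}$, and so

$$Ee^{-l\widetilde\Theta(\xi/\sqrt l)}\le\tfrac12+\rho(l)+\epsilon/\sqrt l.$$

Apply (2.2) with $h=1$, keep only the lengths in $[\epsilon^2,1]$, and use $e^{-l}\ge1-l$. This gives

$$P\{\zeta\le1\}\,Ee^{-R(0,1)}\le Ee^{-R(0,\zeta)}\le e^3\epsilon\,\Gamma(\epsilon),$$

which implies (3.7).

Use Lemma 3.2 with $\phi=0$, $T=1$ and $\mathscr G=\{t\ge0:L(t-1,t)\le x\}$, which is closed by (P3). For $t\in\mathscr G^*$ arising from the $k$th trial, (P1) and (P2) give

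$$L(t-1,t)\le L(\tau_k-1,\tau_k)+L(\tau_k,t)\le2x.$$

Hence $E|\mathscr G^*|\le2P^*$. By reflection, $p(h)\ge c\epsilon/\sqrt h$ for $h\ge\epsilon^2$. Therefore

$$E\nu\le CP^*/\{\epsilon^2\log(1/\epsilon)\}.$$

Suppose that $Q_\Theta(t;W)\le x$ with $t\in[0,1]$. Then $t\in\mathscr G$, so $t\in[\tau_k,\tau_k']$ for some $k\le\nu$. Again by (P1) and (P2),

$$R(\tau_k,\tau_k+1)\le R(\tau_k,t)+R(t,\tau_k+1)\le2x.$$

By the strong Markov property, the probability in (3.8) is at most $P^*E\nu$. Now insert (3.7). $\square$

**PROOF OF THEOREM 1.2.**

*Step 1. Existence.* By (P3), the paths with $\min_{[0,1]}Q_{\Theta_{\eta,\beta}}\le C_1$ form a closed set. By Lemma 3.1 and Donsker's theorem, this set has Wiener measure at least $c_1\eta$. Taking $\beta=0$ and $\eta=\sqrt{x/C_1}$ proves the lower bound in (1.5). Taking $\eta=1$ shows that $\mathscr M_\beta$ is nonempty with positive probability for $1\le\beta<2$.

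A cover near $t$ extends to any compact interval after a bounded function is added to it. The same operation accommodates a Lipschitz change of the path, and it keeps $\int\Theta_{1,\beta}(g)$ finite. Thus Remark 2.1 applies, and $\mathscr M_\beta$ is almost surely dense. For $\beta<1$ it contains $\mathscr M_1$.

*Step 2. Nonexistence.* Take $\Theta=\lambda\Theta_{1,2}$. Splitting the expectation at $\xi=2l^{1/4}$ gives

$$\rho(l)\le l^{1/4}+\frac C{\sqrt\lambda\,\{1+\log(1/l)\}}.$$

For a large fixed $\lambda$ we get $\Gamma^2(\epsilon)=o(\log(1/\epsilon))$. Letting $\epsilon\to0$ in (3.8), for each integer $x$, shows that $\mathscr M_2$ is almost surely empty. So is $\mathscr M_\beta$ for $\beta>2$.

*Step 3. The quadratic cost.* For $\Theta=\Theta_{\eta,0}$ we have $\rho\le\eta$ and $\Gamma(\epsilon)\le\epsilon^{-2\eta}$. With $x=1$ and $\epsilon=e^{-1/\eta}$, (3.8) becomes $P\{\min Q\le\eta^2\}\le C\eta$. This completes (1.5). With $\eta<1/2$ and $\epsilon\to0$, (3.7) shows that

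$$Q(t;W)=\infty\quad\text{a.s. for each fixed }t.\tag{3.9}$$

Finally, fix $\eta<1/4$ and $x\ge1$, and put $r=2^{-k}$ and $\epsilon=r^{1/2-\eta}$. Almost surely, for all large $k$, the oscillation of $W$ on every dyadic interval $[v,v+r]\subset[0,1]$ is at most $\epsilon-\sqrt{xr}$. Suppose that such an interval contains a time with a cover $g$ of $\Theta$-cost at most $x$. Then $\int_v^{v+r}g\le\sqrt{xr}$, so (P2) gives

$$L_{\widetilde\Theta}(v-1,v)\le2x,\qquad R_{\widetilde\Theta}(v+r,v+r+1)\le2x.$$

These two events are independent. By (3.7), the expected number of intervals for which both occur is $O(r^{-1}\epsilon^{2-4\eta})=O(r^{-4\eta})$. By the Borel–Cantelli lemma, $\{t\in[0,1]:Q_\Theta(t;W)\le x\}$ has dimension at most $4\eta$. Take the union over integers $x$ and then let $\eta\to0$. $\square$

### 3.3. The integral test

Let $\phi$ be as in Theorem 1.3. Replacing it by $\phi(\cdot\wedge h_0)$ affects neither (1.6) nor (1.7). Taking $h_0$ small, we may therefore assume that

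$$\int_0^\infty\phi^2(l)l^{-2}dl\le1/3.\tag{3.10}$$

Let $p$ be as in (3.6), let $r=\epsilon^2/16$, and define

$$\mathscr E_t(h)=\{W(u)-W(v)\le\phi(u-v)+\epsilon\ \text{ for }t-h\le v\le t\le u\le t+h\}.$$

**LEMMA 3.4.** *For $r\le h\le1$, with absolute constants,*

$$c\,\frac rh\,e^{2A(r)-2A(h)}\le P\{\mathscr E_0(h)\}\le p^2(h)\le C\,\frac rh\,e^{2A(r)-2A(h)}.$$

**REMARK 3.1.** One-sided estimates of this type go back to Uchiyama (1980). The proof below uses (2.2), and it also handles the intervals which straddle zero.

**PROOF OF LEMMA 3.4.** The middle inequality follows from the independence of the two sides. We use the bounds

$$\tfrac12-\frac z{\sqrt{2\pi}}\le1-\Phi(z)\le\tfrac12-\frac z{\sqrt{2\pi}}+z^2,\qquad z\ge0.\tag{3.11}$$

If $W\le\phi+\epsilon$ on $[0,\zeta]$, its concave majorant obeys the same bound. By concavity, every face then has $y\le\phi(l)+\epsilon$. Thus (2.2) gives

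$$P\{\zeta\le h\}\,p(h)\le\exp\Big[-\int_r^he^{-l/h}\Big\{1-\Phi\Big(\frac{\phi(l)+\epsilon}{\sqrt l}\Big)\Big\}\frac{dl}l\Big].$$

The upper bound follows from (3.11), $e^{-l/h}\ge1-l/h$ and $\int_r^\infty\epsilon l^{-3/2}dl=8$.

For the lower bound, run $W(\cdot)$ and $-W(-\cdot)$ to independent exponential times with mean $h$, and pool their faces. Let

$$H(u)=\sum y\min(u/l,1),$$

summed over the faces with $r\le l\le h$ and $0<y\le\phi(l)$. The following four events are independent.

(a) The positive increments of the faces with $l<r$ add up to at most $\epsilon$.

(b) No face has $r\le l\le h$ and $y>\phi(l)$.

(c) $H\le\phi$ everywhere.

(d) No face has $l>h$ and $y>0$, and each side has a face with $l>h$ and $y\le0$.

Together they imply $\mathscr E_0(h)$. Indeed, (d) makes both horizons exceed $h$, and a face contributes at most $y^+\min(u/l,1)$ to its majorant at time $u$.

The sum in (a) has mean at most $2\sqrt{2r/\pi}<\epsilon/2$, so (a) has probability at least $1/2$. By (3.10) and (3.11), (b) has probability at least $c(r/h)e^{2A(r)-2A(h)}$. The probability of (d) is a positive constant.

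The function $H$ is piecewise linear and eventually constant, with kinks at the face lengths. Hence (c) can fail only if $H(l)>\phi(l)$ for one of its faces. The pooled intensity is at most $\sqrt{2/\pi}\,l^{-3/2}dl\,dy$. An added face $(u,y)$ violates the inequality only if $\phi(u)-H(u)<y\le\phi(u)$. By the Mecke formula, the expected number of violating faces is at most

$$\sqrt{\frac2\pi}\int_0^\infty\frac{EH(u)}{u^{3/2}}du\le\frac1\pi\int_0^\infty\frac{\phi^2(l)}{l^{3/2}}\int_0^\infty\frac{\min(u/l,1)}{u^{3/2}}\,du\,dl=\frac4\pi\int_0^\infty\frac{\phi^2(l)}{l^2}dl<\frac12.$$

So (c) has probability at least $1/2$. $\square$

**PROOF OF THEOREM 1.3.**

*Step 1. Convergence.* Let $U$ be the Lebesgue measure of $\{t\in[0,1]:\mathscr E_t(1)\text{ occurs}\}$. Lemma 3.4 gives $EU\ge cp^2(1)$. Restricting to four disjoint intervals gives

$$P\{\mathscr E_t(1)\cap\mathscr E_{t'}(1)\}\le p^2(1)\,p^2(|t-t'|/2).$$

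Consequently,

$$\frac{EU^2}{(EU)^2}\le C\int_0^1\frac{p^2(h)}{p^2(1)}dh\le C\Big(1+\int_0^1e^{-2A(h)}\frac{dh}h\Big).$$

The compact sets just considered are therefore nonempty with probability bounded away from zero. They decrease as $\epsilon\downarrow0$, so a time satisfying (1.7) exists with positive probability.

Apply this conclusion to $\widetilde\phi(h)=\phi(h)-\int_0^h\log(1+\phi')$, which is concave, nondecreasing and below $\phi$. By Jensen's inequality, $\phi(h)-\widetilde\phi(h)=O(h\log(1/h))$, so $\widetilde\phi$ also satisfies (1.6). By Remark 2.1, the times satisfying (1.7) with the boundary $\widetilde\phi(h)+Kh$, for some $K$, are almost surely dense.

Condition (1.6) forces $\phi'(0+)=\infty$, since otherwise $A$ is bounded. Hence $\{\phi(h)-\widetilde\phi(h)\}/h\to\infty$, and all these times satisfy (1.7) with $\phi$.

*Step 2. Divergence.* Fix $0<T\le1$. Let $\Omega_T$ be the event that both of the following hold:

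(a) $\operatorname{osc}_JW>2\phi(|J|)$ for every interval $J\subset[0,T]$ of positive length;

(b) for some $t\in[0,T]$, both $W(t+h)-W(t)$ and $W(t)-W(t-h)$ are at most $\phi(h)$ for all $h\in[0,T]$.

Apply Lemma 3.2 to

$$\mathscr G=\{t\ge0:W(t)-W(t-h)\le\phi(h)+\epsilon\text{ for }0\le h\le T\}.$$

The condition $W(t)\le W(\tau_k)$ and the monotonicity of $\phi$ imply $\mathscr G^*\subset\mathscr G$. Thus $E|\mathscr G^*|\le2Tp(T)$.

On $\Omega_T$, the time $t$ in (b) lies in some $[\tau_k,\tau_k']$ with $k\le\nu$. If $W(t)>W(\tau_k)+\epsilon$, then $t>\tau_k$, and on $[\tau_k,t]$ the path stays within $\phi(t-\tau_k)$ of $W(t)$. This contradicts (a). So $W(t)\le W(\tau_k)+\epsilon$, and (b) gives

$$W(u)-W(\tau_k)\le\phi(u-\tau_k)+\epsilon,\qquad t\le u\le\tau_k+T.$$

The same inequality holds on $[\tau_k,t]$ by the definition of $\tau_k'$. By the strong Markov property and Lemmas 3.2 and 3.4,

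$$P(\Omega_T)\le p(T)\,E\nu\le\frac{4Tp^2(T)}{\int_0^Tp^2(h)dh}\le C_T\Big(\int_r^Te^{-2A(h)}\frac{dh}h\Big)^{-1}.$$

Letting $\epsilon\to0$ gives $P(\Omega_T)=0$. The same holds for all translates of this event.

Csörgő and Révész (1979) proved that, almost surely,

$$\inf_{0\le t\le1-h}\ \sup_{0\le u\le h}|W(t+u)-W(t)|\sim\Big\{\frac{\pi^2h}{8\log(1/h)}\Big\}^{1/2}\qquad\text{as }h\downarrow0.$$

By our assumption on $\phi$, (a) therefore holds on all sufficiently short intervals in any bounded range. A time satisfying the two one-sided cases of (1.7) would thus place the path in a rational translate of $\Omega_T$ with $T$ rational. This has probability zero. $\square$

### 3.4. Convergence of the smallest spike

Let $a<b$ be integers, and compute all fits on $[a,b]$. Let $I\subset(a,b)$ be a compact interval of positive length, and let $I_N$ be nonrandom intervals whose endpoints converge to those of $I$.

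**LEMMA 3.5.** *Let $d_N$ be nonrandom, continuous and nonincreasing, and converge uniformly to a Lipschitz function $d$. Couple the walks so that $W_N\to W$ uniformly on $[a,b]$ almost surely. Put $V_N=W_N+d_N$ and $V=W+d$. Then*

$$D_N:=\min_{t\in I_N\cap\mathbb Z/N}Q^{1/2}(t;V_N)\ \longrightarrow\ D:=\min_{t\in I}Q^{1/2}(t;V)\quad\text{in probability},$$

*and $0<D<\infty$ almost surely.*

**PROOF.** As noted in the proof of Theorem 1.2, finiteness of the spike is a local property, unaffected by a Lipschitz drift. Thus $D<\infty$ by Theorem 1.2(i). By (3.9), the leftmost minimizer $t^*$ almost surely lies in the interior of $I$. If $D=0$, then $W$ has a bounded cover at $t^*$, which Theorem 1.2(i) with $\beta=2$ excludes.

By (P3), $\liminf D_N\ge D$. It remains to show, for fixed $x,\delta>0$, that

$$P\{D<x,\ D_N>x+3\delta\}\to0.\tag{3.12}$$

*Step 1. Every point has many quiet scales.* Consider a chain $J_{k+1}\supset\dots\supset J_{2k}$ of dyadic intervals with $|J_j|=2^{-j}$. The intervals $J_{2k}$ and $J_j\setminus J_{j+1}$, $k<j<2k$, have disjoint interiors. Decomposing each $J_j$ into these gives

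$$\sum_{j=k+1}^{2k}2^{j/2}\operatorname{osc}_{J_j}W\le4\sum_{i=1}^k\omega_i,$$

where the $\omega_i$ are independent copies of $\operatorname{osc}_{[0,1]}W$. Choose $M_0$ with $e^{-M_0/8}Ee^{\omega_1}\le1/8$. The right side exceeds $M_0k/2$ with probability at most $8^{-k}$.

Call $J$ *quiet* if $\operatorname{osc}_JW\le M_0|J|^{1/2}$. There are $(b-a)4^k$ chains in $[a,b]$. Outside an event of probability at most $(b-a)2^{-k}$, each of them has at least $k/2$ quiet members.

Put $M=M_0+x+2$. Let $\mathscr J_k$ be the finite family of dyadic intervals in the interior of $I$ with lengths $2^{-j}$, $k<j\le2k$. Take $k$ so large that $\operatorname{osc}_Jd\le|J|^{1/2}/2$ for all of them. From now on $N\to\infty$ with $k$ fixed. For $J\in\mathscr J_k$, write $r=|J|$, and let $J^N=[v_0,u_0]$ be the smallest interval with grid endpoints containing $J$. For large $N$ we have $J^N\subset I_N$.

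*Step 2. An event inside $J^N$.* Let $\mathscr H_J$ be the event that $\operatorname{osc}_{J^N}V_N\le M'\sqrt r$ and that $J^N$ contains grid points $t_1,t_2$, at least $r/4$ apart, with two properties. At each $t_i$ the path $V_N$ has a cover on $J^N$ of $L^2$ norm at most $\delta$, and

$$V_N(v_0)-M\sqrt r\ \ge\ V_N(t_i)\ \ge\ V_N(u_0)+M\sqrt r.\tag{3.13}$$

We claim that $P(\mathscr H_J)\ge q_0>0$ for all large $N$, where $q_0$ and $M'\ge M$ do not depend on $J$ or $k$.

Since $d_N$ is nonincreasing and its oscillation on $J^N$ is eventually at most $\sqrt r$, it suffices to treat $W_N$. Let $N'=\lfloor N|J^N|/9\rfloor$, and rescale the walk in $J^N$ as $W_{N'}$. This leaves the $L^2$ norms of covers unchanged. Cut the rescaled interval into five pieces of lengths $1,3,1,3,1+o(1)$.

By Lemma 3.1 with $\beta=0$ and by tightness, there is $M_1$ such that the following has probability bounded away from zero. Each long piece has oscillation at most $M_1$, and its middle third contains a grid point with a cover, on that piece, of norm at most $\delta/2$.

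Independently, with probability bounded away from zero, the walk on each short piece stays within $\delta/8$ of the line of slope $-(M_1+4M+\delta)$ through its starting point. This follows from Donsker's theorem and the full support of Wiener measure.

Suppose that both events occur. To the right of a long piece, the path never exceeds its value at the right end of that piece by more than $\delta/4$. To the left, it never falls more than $\delta/4$ below its value at the left end. Adding $\delta/4$ to the cover on the two outer thirds of the piece therefore gives a cover on all five pieces, of norm at most $\delta$.

The two chosen points are at least 3 apart. Each lies at least $4M$ below the initial value and at least $4M$ above the final value. The units of time and space tend to $r/9$ and $\sqrt r/3$, so the claim follows.

*Step 3. An event outside $J^N$.* Let $\overline V_N$ be obtained from $V_N$ by setting its increments in $J^N$ to zero, and put $K=(M'/\delta)^2$. If $\operatorname{osc}_{J^N}V_N\le M'\sqrt r$, then

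$$\big|Q^{1/2}(t;V_N)-Q^{1/2}(t;\overline V_N)\big|\le\delta\qquad\text{whenever }\operatorname{dist}(t,J^N)\ge Kr.\tag{3.14}$$

Indeed, a cover of either path becomes a cover of the other after adding the constant $M'/(K\sqrt r)$ on an interval of length $Kr$ between $t$ and $J^N$.

Let $\mathscr C_J$ be the event that the following two conditions hold.

(a) There is $g\ge0$, vanishing on $J^N$, with $\|g\|_2\le x$, such that for all $v\le v_0$ and $u\ge u_0$,

$$V_N(u)-V_N(u_0)\le M\sqrt r+\int_{u_0}^ug,\qquad V_N(v_0)-V_N(v)\le M\sqrt r+\int_v^{v_0}g.$$

(b) $Q^{1/2}(t;\overline V_N)>x+2\delta$ at all grid points $t\in I_N$ with $\operatorname{dist}(t,J^N)\ge Kr$.

This event depends only on the increments outside $J^N$, so it is independent of $\mathscr H_J$.

Let $\Sigma$ be the set of grid points $t\in I_N$ with $Q^{1/2}(t;V_N)\le x+\delta$. Its definition does not involve $J$. On $\mathscr C_J\cap\mathscr H_J$, (3.13) allows us to join the inner covers to $g$, so $t_1,t_2\in\Sigma$. By (b) and (3.14), all of $\Sigma$ lies within $Kr$ of $J^N$. Thus, for large $N$,

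$$r/4\le\operatorname{diam}\Sigma\le(2K+2)r,\qquad\operatorname{dist}(\min\Sigma,J)\le(K+1)r.$$

For a given $\Sigma$, at most $C_K$ dyadic intervals, of all lengths together, satisfy these inequalities. Therefore

$$q_0\sum_{J\in\mathscr J_k}P(\mathscr C_J)\le\sum_{J\in\mathscr J_k}P(\mathscr C_J\cap\mathscr H_J)\le C_K.\tag{3.15}$$

*Step 4. Counting.* Suppose that the event in (3.12) occurs, that every chain has at least $k/2$ quiet members, and that $\operatorname{dist}(t^*,\partial I)>2^{-k}$. Let $J$ be a quiet member of a chain containing $t^*$. Then $J\in\mathscr J_k$, and both $V$ and $V_N$ have oscillation at most $(M_0+1/2)\sqrt r+o(1)$ on $J^N$. Here $o(1)$ tends to zero almost surely, uniformly over $\mathscr J_k$. Condition (b) follows for large $N$ from (3.14) and $D_N>x+3\delta$.

Let $g$ be a cover of $V$ at $t^*$ with $\|g\|_2<x$. For $u\ge u_0$,

$$V(u)-V(u_0)\le\operatorname{osc}_{J^N}V+x|J^N|^{1/2}+\int_{u_0}^ug,$$

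and similarly on the left. Since $V_N\to V$ uniformly, condition (a) also holds for large $N$.

So at least $k/2$ of the events $\mathscr C_J$ occur. By (3.15) and Markov's inequality, the upper limit of the probability in (3.12) is at most

$$\frac{2C_K}{q_0k}+(b-a)2^{-k}+P\{\operatorname{dist}(t^*,\partial I)\le2^{-k}\}.$$

Let $k\to\infty$. $\square$

**PROOF OF THEOREM 1.1.**

*Step 1. Rescaling.* Put $N=\lceil nG_X'(m_0)h_n\rceil$, so that $N\to\infty$ and $\sqrt NBh_n^s/\sigma\to1$. Label the observations in increasing order of the design points. Let $j(m)=\#\{i:X_i\le m\}$ and $t_m=\{j(m)-j(m_0)\}/N$.

Let $Z_n$ be the piecewise linear function with $Z_n(0)=0$ whose increment over $[(i-1)/N,i/N]$ is

$$\{Y_{j(m_0)+i}-f_0(m_0)\}/(\sigma\sqrt N).$$

The cumulative sum description of isotonic regression [Robertson, Wright and Dykstra (1988)] gives

$$\sigma^{-2}Q_n(m)=Q(t_m;Z_n).$$

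Given the design, $Z_n=W_N+d_n$, where $W_N$ is a rescaled walk as before and $d_n$ is nonrandom and nonincreasing.

By Chebyshev's inequality and monotonicity, $t_{m_0+h_nt}\to t$ in probability, uniformly on compact sets. By (1.3), the slope of $d_n$ then converges to $-|t|^s$ in the same sense. It suffices to prove the theorem along subsequences on which these convergences are almost sure, and conditionally on the design. The design points are distinct. So, as $m$ ranges over $m_0+h_nI$, $t_m$ ranges over all grid points of an interval whose endpoints converge to those of $I$.

Let $T$ be a large integer, and for the moment compute the fits on $[-T,T]$. By Donsker's theorem and the Skorokhod representation, Lemma 3.5 applies. It gives (1.4) with a positive and finite limit. Divergence at a fixed $t$ follows from (P3) and (3.9), and it persists on the whole domain by (P1).

*Step 2. Removing the truncation.* By unimodality, for large $n$ the slope of $d_n$ is at most $-1/2$ wherever $|t|\ge1$. By the Hájek–Rényi inequality, $|W_N(u)|\le|u|/8$ for all $|u|\ge T$ with probability at least $1-C/T$. On that event, for $T\ge4$,

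$$Z_n(u)\le-T/4\quad\text{for }u\ge T,\qquad Z_n(u)\ge T/4\quad\text{for }u\le-T.$$

The supremum of $|Z_n|$ on a fixed bounded neighborhood of $I$ is tight. Whenever it is less than $T/4$ and the last display holds, the maximum of $Z_n$ to the right of each $t_m$ and its minimum to the left are attained in $[-T,T]$. The positive part of the fit is then unchanged by the truncation. The same argument applies to $Z$. Letting $n\to\infty$ and then $T\to\infty$ completes the proof. $\square$
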